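\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Points}{\mathcal{C}}
\newcommand{\Colors}{\mathcal{H}}
\newcommand{\GF}{\textbf{GF}}
\newcommand{\DS}{\textbf{DS}}
\newcommand{\GFDS}{\textbf{GF+DS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTGF}{\mathrm{OPT}_{\mathbf{GF}}}
\newcommand{\poly}{\mathrm{poly}}

\title{Doubly Constrained Fair Clustering without Violations:\\
A Tight Parameterized 3-Approximation}
\author{Claude}
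\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly constrained fair $k$-center asks for clusters that contain the demographic groups in prescribed proportions (\GF{}) and for centers that meet a quota for every group (\DS{}). The known algorithms have approximation ratios $8$ and $4$, and both violate the \GF{} constraint. For any fixed number of groups, we give a $3$-approximation that satisfies both constraints exactly and runs in time $k^{O(k)}\poly(n)$. We prove that this ratio is optimal among fixed-parameter algorithms unless $\mathrm{FPT}=\mathrm{W}[1]$, already for three groups. Since \GF{} alone admits ratio $2$ in such time, the second constraint raises the threshold from $2$ to $3$. If an additive violation below $5/4$ is allowed, ratio $3$ takes only $2^{O(k)}\poly(n)$ time. We also improve the polynomial-time guarantees. In general metrics we reduce the violation from $2$ to $5/4$ at ratio $4$, and in Euclidean space of any dimension a randomized algorithm further reduces the ratio to $2+\sqrt3<3.74$.
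\end{abstract}

\section{Introduction}
When an algorithm divides people into groups and names a representative for each, it makes two decisions that can be unfair. A demographic group may be under-represented inside a cluster, or it may be under-represented among the centers. The first concern is addressed by group fairness (\GF{})~\cite{CKLV,Bercea,Bera} and the second by diverse center selection (\DS{})~\cite{KAM,JNN,NNJ}.

Dickerson, Esmaeili, Morgenstern, and Zhang~\cite{DEMZ} introduced the $k$-center problem under both constraints (\GFDS{}). Their main theorem turns an exact \GF{} solution into one that also satisfies \DS{}, at twice the cost and with an additive \GF{} violation of $2$. An $\alpha$-approximation for exact \GF{} therefore gives ratio $2\alpha$, which is at least $4$ by the hardness of $k$-center. Starting from a \DS{} solution instead, they obtain ratio $8$ with violation $3$. Funk, Hennes, Hillebrand, and Sturm~\cite{FHHS} recently improved this to ratio $4$ with violation below $2$. To our knowledge, this is the best guarantee so far.

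All of these algorithms give up part of \GF{} in order to obtain \DS{}. This remains so if time $f(k)\poly(n)$ is allowed. In such time \GF{} has a $2$-approximation without violation~\cite{GJ}, but applying the theorem of~\cite{DEMZ} to it again gives ratio $4$ and violation $2$. The difficulty is that every center required by \DS{} needs a non-empty cluster, and a fair cluster cannot always be split into fair parts. We therefore ask: \emph{how well can the problem be approximated when neither constraint is relaxed?}

\paragraph{Our Contributions:} We settle this question for fixed-parameter algorithms. There is a $3$-approximation with no violation (Theorem~\ref{thm:exact}), and no smaller ratio is possible unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:hard}). The algorithm splits no cluster. It computes a short list of center sets, one of which contains a separate nearby substitute of the same color for every optimal center. We also sharpen the standard flow rounding, and use it in the faster algorithms of Table~\ref{tab:results}. We do not obtain a polynomial-time ratio below $4$ for general metrics with unrestricted $k$ and quotas. In that setting our improvement is in the violation and in the benchmark. The proofs are in Appendices~\ref{app:round} and~\ref{app:proofs}.

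\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Ratio & Violation & Time & Comment\\
\midrule
\cite{DEMZ} & $8$ & $3$ & $\poly(n)$ & \\
\cite{DEMZ} with \cite{GJ} & $4$ & $2$ & $k^{O(k)}\poly(n)$ & against the \GF{} optimum\\
\cite{FHHS} & $4$ & $<2$ & $\poly(n)$ & \\
\midrule
Theorem~\ref{thm:exact} & $\mathbf{3}$ & $\mathbf{0}$ & $k^{O(k)}\poly(n)$ & optimal by Theorem~\ref{thm:hard}\\
Theorem~\ref{thm:fast} & $3$ & $<5/4$ & $2^{O(k)}\poly(n)$ & \\
Theorem~\ref{thm:poly} & $4$ & $<5/4$ & $\poly(n)$ & against the \GF{} optimum\\
Theorem~\ref{thm:euclid} & $2+\sqrt3$ & $<5/4$ & $\poly(n)$ & Euclidean, randomized\\
\bottomrule
\end{tabular}
\caption{Guarantees for \GFDS{} with a constant number of groups. All algorithms satisfy \DS{} exactly. For two groups, $5/4$ can be replaced by $1$.}
\label{tab:results}
\end{table}

\section{Related Work}

\paragraph{Polynomial-time algorithms for \GF{} and \DS{}.}
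Chierichetti et al.~\cite{CKLV} introduced group fairness for two colors. Bercea et al.~\cite{Bercea}, Bera et al.~\cite{Bera}, and Ahmadian et al.~\cite{AEKM} treat more colors by rounding a fractional assignment. The flow rounding of~\cite{Bercea,AEKM} changes each color count and each cluster size by less than one. In the measure used here this is a violation below $2$. Our rounding adds one node per center to that network. Kleindessner et al.~\cite{KAM} introduced \DS{}. It has a $3$-approximation~\cite{JNN,NNJ}, which Thejaswi~\cite{Thejaswi} showed to be optimal in polynomial time unless $\mathrm P=\mathrm{NP}$. Our polynomial-time algorithms use two ideas from earlier work on \GFDS{}. One is that a fair cluster offers a center of every color~\cite{DEMZ}. The other is that centers can be kept non-empty by giving them proportional shares of fair clusters~\cite{FHHS}.

\paragraph{Parameterized and Euclidean clustering.}
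Listing center sets and solving an assignment problem for each is the approach of Ding and Xu~\cite{DX}. Goyal and Jaiswal~\cite{GJ} developed it for $k$-center with constraints on the clusters. Their centers obey no quotas and may coincide. We follow this approach with a different list, and we solve the exact assignment problem by mixed integer programming as in Bandyapadhyay et al.~\cite{BFS}. Fixed-parameter $3$-approximations for center quotas alone appear in~\cite{GGT}. For doubly constrained $k$-median and $k$-means, see~\cite[Table~1]{FHHS}. Our Euclidean algorithm builds on the reduction from $k$-supplier to edge cover by Nagarajan et al.~\cite{NSS}. Their ratio does not extend to general matroid constraints unless $\mathrm P=\mathrm{NP}$~\cite{LNW}, and we rely on the number of colors being constant.

\section{Preliminaries and Symbols}
We keep the notation of~\cite{DEMZ}. The input is a set $\Points$ of $n$ points with a metric $d$, and an integer $k$. Distinct points may be at distance $0$. Each point has one color from $\Colors=\{1,\dots,m\}$, where $m\ge2$. The points of color $h$ form the set $\Points^h$ of size $n_h$. As in~\cite{DEMZ}, $m$ is a constant unless we state the dependence on it. We write $\poly(n)$ for a polynomial in the input length.

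A \emph{solution} is a set $S\subseteq\Points$ of at most $k$ centers with an assignment $\phi:\Points\to S$ in which every center is \emph{active}, that is, $C_i=\phi^{-1}(i)\ne\emptyset$ for all $i\in S$. As in~\cite{DEMZ,FHHS}, a center need not be assigned to itself. The cost is $\max_j d(j,\phi(j))$. We write $C_i^h=C_i\cap\Points^h$.

\paragraph{Group Fairness (\GF{}):} Rational numbers $0<\beta_h\le\alpha_h\le1$ are given. The \emph{violation} of a solution is the least $\rho\ge0$ such that
\[
\beta_h|C_i|-\rho\le|C_i^h|\le\alpha_h|C_i|+\rho\qquad\text{for all } i\in S,\ h\in\Colors .
\]
The solution satisfies \GF{} \emph{exactly} if $\rho=0$.

\paragraph{Diverse Center Selection (\DS{}):} Integers $k_h^l\le k_h^u$ are given, and we require $k_h^l\le|S\cap\Points^h|\le k_h^u$ for every color $h$.

\medskip
Let $\OPT$ be the least cost of a solution that satisfies both constraints exactly, and let $\OPTGF\le\OPT$ be the least cost under exact \GF{} alone. Every guarantee presupposes that its benchmark is finite. We assume that there are integers $g_h$ with
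\begin{equation}\label{eq:g}
k_h^l\le g_h\le\min\{k_h^u,n_h\}\quad\text{for all }h,\qquad \sum_h g_h=k .
\end{equation}
If \DS{} is feasible, this holds after replacing $k$ by $\min\{k,\sum_h\min\{k_h^u,n_h\}\}$, which does not change $\OPT$. A set is \emph{$r$-separated} if its points have pairwise distances greater than $r$.

\section{Algorithms for \GFDS{}}

\subsection{The \textsc{Branch} Subroutine}
Replacing every center of a solution of cost $R$ by a point within distance $2R$ gives cost at most $3R$. If the substitutes are distinct and have the original colors, both constraints are preserved. \textsc{Branch} (Algorithm~\ref{alg:branch}) searches for such substitutes, one color at a time. It either accepts a candidate, or rejects it together with all remaining candidates of that color within distance $2R$. Accepting a point leaves its neighbors available, so centers that lie close together can receive different substitutes.

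\begin{algorithm}[h]
\caption{\textsc{Branch}$_R(h,S,X)$}\label{alg:branch}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Current color $h$, accepted points $S$, rejected points $X\subseteq\Points^h$.
\IF{$h=m+1$}
  \STATE Add $S$ to the list $\mathcal L_R$.
\ELSIF{some $q\in\Points^h\setminus S$ has $d(q,x)>2R$ for all $x\in X$}
  \STATE Fix the first such $q$.
  \STATE If $|S|<k$, call \textsc{Branch}$_R(h,S\cup\{q\},X)$. \COMMENT{accept $q$}
  \STATE If $|X|<k$, call \textsc{Branch}$_R(h,S,X\cup\{q\})$. \COMMENT{reject $q$}
\ELSE
  \STATE Call \textsc{Branch}$_R(h+1,S,\emptyset)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{restatable}{lemma}{branchlemma}\label{lem:branch}
The call \textsc{Branch}$_R(1,\emptyset,\emptyset)$ produces a list $\mathcal L_R$ of at most $(e(m+1))^k$ sets in time $(e(m+1))^k\poly(n)$. Let $O\subseteq\Points$ be any set of at most $k$ points such that every point of $\Points$ is within distance $R$ of $O$. Then there are $S\in\mathcal L_R$ and a color-preserving bijection $\pi:O\to S$ with $d(o,\pi(o))\le2R$ for all $o\in O$.
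\end{restatable}

\subsection{The Assignment Subroutines}
For a set of centers $S$ and a radius $D$, the program $\mathrm{LP}(S,D)$ asks for a fair fractional assignment that gives every center a load of at least one:
\begin{subequations}\label{lp}
\begin{align}
&x_{ij}\ge0,\qquad x_{ij}=0\ \text{ if } d(i,j)>D && \forall i\in S,\ j\in\Points,\\
&\textstyle\sum_{i\in S}x_{ij}=1 && \forall j\in\Points,\\
&\textstyle X_{ih}=\sum_{j\in\Points^h}x_{ij},\qquad X_i=\sum_{j\in\Points} x_{ij}\ge1 && \forall i\in S,\ h\in\Colors,\\
&\beta_hX_i\le X_{ih}\le\alpha_hX_i && \forall i\in S,\ h\in\Colors.
\end{align}
\end{subequations}
Its integral solutions are precisely the assignments to $S$ of cost at most $D$ that satisfy \GF{} exactly and keep all centers active. We can either find such a solution or round a fractional one.

\begin{restatable}{lemma}{exactlemma}\label{lem:exact}
In time $(km)^{O(km)}\poly(n)$ one can find an integral solution of $\mathrm{LP}(S,D)$ or decide that there is none.
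\end{restatable}

\begin{restatable}{lemma}{roundlemma}\label{lem:round}
A solution of $\mathrm{LP}(S,D)$ can be rounded in polynomial time to an assignment of cost at most $D$ in which every center is active and the violation is less than $5/4$. The violation is less than $1$ if $m=2$ or if all loads $X_i$ are integers.
\end{restatable}

The usual rounding can have an error of one or more in two ways. A color count may go up while the cluster size goes down, or the reverse. At each center we exclude one of these events by a single extra constraint, chosen so that the other event adds at most $1/4$ to the error.

We define two subroutines. \textsc{ExactAssign}$(S)$ applies Lemma~\ref{lem:exact} with the least pairwise distance $D$ that admits an integral solution. \textsc{RoundAssign}$(S)$ applies Lemma~\ref{lem:round} with the least pairwise distance $D$ that admits a fractional solution. The next lemma bounds the cost of the latter. It is the rerouting argument of~\cite{FHHS} in the form we need.

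\begin{restatable}{lemma}{sharelemma}\label{lem:share}
Let $(O,\psi)$ be a solution of cost $R$ that satisfies \GF{} exactly, and let $\gamma\ge1$. If every point of $O$ is within distance $\gamma R$ of a set $S\subseteq\Points$, then $\mathrm{LP}(S,(\gamma+1)R)$ is feasible.
\end{restatable}

\subsection{Solving \GFDS{} using \textsc{Branch}}
Algorithm~\ref{alg:main} solves the exact assignment problem for every listed set that meets the quotas.

\begin{algorithm}[h]
\caption{\textsc{Exact}\GFDS{}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: An instance of \GFDS{}.
\STATE \textbf{Output}: A solution that satisfies both constraints exactly.
\FOR{$R\in\{d(i,j):i,j\in\Points\}$}
  \STATE Compute $\mathcal L_R$ by calling \textsc{Branch}$_R(1,\emptyset,\emptyset)$.
  \STATE Run \textsc{ExactAssign}$(S)$ for every $S\in\mathcal L_R$ that satisfies \DS{}.
\ENDFOR
\STATE Return the cheapest solution found, or report infeasibility if none was found.
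\end{algorithmic}
\end{algorithm}

This gives our main result.

\begin{restatable}{theorem}{exactthm}\label{thm:exact}
Algorithm~\ref{alg:main} runs in time $(km)^{O(km)}\poly(n)$. On every feasible instance it returns a solution of cost at most $3\,\OPT$ that satisfies \GF{} and \DS{} with no violation.
\end{restatable}

With a small violation, the dependence on $k$ becomes single-exponential. It is smaller still if the quotas only reserve a few of the centers.

\begin{restatable}{theorem}{fastthm}\label{thm:fast}
A solution of cost at most $3\,\OPT$ that satisfies \DS{} and has violation less than $5/4$ can be found (1) deterministically in time $(e(m+1))^k\poly(n)$, and (2) with probability at least $2/3$ in time $2^{O(\kappa^2/k)}\poly(n)$, where $\kappa=\sum_hk_h^l$, provided that $k_h^u\ge k$ for all $h$.
\end{restatable}

\paragraph{Remark:} Ratio $3$ is thus reached in polynomial time when $k=O(\log n)$, and with no violation when $k=O(\log n/\log\log n)$. Without upper quotas it is reached in randomized polynomial time for every $k$, as long as $\kappa=O(\sqrt{k\log n})$.

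\subsection{Solving \GFDS{} in Polynomial Time}
The main theorem of~\cite{DEMZ} compares its output with $\OPTGF$, but it needs an exact \GF{} solution as input. Even a $2$-approximate input would give only $4\,\OPTGF$. We reach this bound without any input solution. Call a point \emph{$R$-viable} if every color occurs within distance $R$ of it. The centers of an exact \GF{} solution of cost $R$ are $R$-viable, since their clusters are non-empty and all $\beta_h$ are positive. We choose a maximal $2R$-separated set of viable points and move each one to a nearby point of the color we need.

\begin{restatable}{theorem}{polythm}\label{thm:poly}
For any number of colors, one can find in polynomial time a solution of cost at most $4\,\OPTGF$ that satisfies \DS{} and has violation less than $5/4$.
\end{restatable}

If an exact \GF{} solution is available, the violation of $2$ in~\cite[Theorem~4.2]{DEMZ} can be replaced by the best possible constant.

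\begin{restatable}{proposition}{postprop}\label{prop:post}
An exact \GF{} solution of cost $\bar R$ can be turned in polynomial time into a solution of cost at most $2\bar R$ that satisfies \DS{} and has violation less than $1$. For every $m$ there is an instance with an exact \GF{} solution in which \DS{} forces violation $1-1/m$.
\end{restatable}

In Euclidean space a ball of radius $R$ contains at most two points of a $\sqrt3R$-separated set, so covering such a set is a matching problem~\cite{NSS}. A constant number of quotas can be encoded in the weight of the matching.

\begin{restatable}{theorem}{euclidthm}\label{thm:euclid}
Let $m$ be constant, and let the points have rational coordinates in a Euclidean space of any dimension. A randomized polynomial-time algorithm finds, with probability at least $2/3$, a solution of cost at most $(2+\sqrt3)\OPT$ that satisfies \DS{} and has violation less than $5/4$.
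\end{restatable}

\section{Hardness of Exact Doubly Fair Clustering}
The ratio in Theorem~\ref{thm:exact} cannot be lowered. The reduction uses the two constraints together. Exact \GF{} can force every cluster size to be a multiple of $n/k$, and \DS{} can force $k$ non-empty clusters. All clusters then have the same size, so no center can take over the cluster of another.

\begin{restatable}{theorem}{hardthm}\label{thm:hard}
It is $\mathrm W[1]$-hard, with parameter $k$, to distinguish instances of \GFDS{} with $\OPT=1$ from those with $\OPT=3$. This holds for three colors with positive quotas $k_h^l=k_h^u$. Hence, unless $\mathrm{FPT}=\mathrm W[1]$, there is no $(3-\epsilon)$-approximation without violation in time $f(k)\poly(n)$, for any $\epsilon>0$ and any computable $f$.
\end{restatable}

\paragraph{Remark:} The theorem concerns algorithms with no violation. It does not exclude a ratio below $3$ in Theorem~\ref{thm:fast}.

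\appendix

\section{Useful Facts}

\begin{fact}[see \cite{HS}]\label{fact:pack}
If every point is within distance $R$ of a set $O$, then no two points of a $2R$-separated set are within distance $R$ of the same point of $O$. In particular, such a set has at most $|O|$ points.
\end{fact}

\begin{fact}[\cite{Lenstra,Kannan}, in the form used in \cite{BFS}]\label{fact:milp}
Given a rational system of linear inequalities of encoding length $N$ in which $p$ variables must be integers and the others are real, one can find a solution or decide that there is none in time $p^{O(p)}N^{O(1)}$.
\end{fact}

\begin{fact}[\cite{MVV,CGM}]\label{fact:matching}
Given a graph with non-negative integer edge weights written in unary and a target $w$, a randomized polynomial-time algorithm finds a perfect matching of weight exactly $w$ with probability at least $2/3$, if one exists.
\end{fact}
Parallel edges can be allowed in Fact~\ref{fact:matching}: replace each edge by a path of three edges and put its weight on the first of them.

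\begin{fact}[Grid Tiling, {\cite[Theorem~14.28]{Cygan}}]\label{fact:grid}
The following problem is $\mathrm W[1]$-hard with parameter $\ell$. For each cell $(a,b)\in[\ell]^2$ we are given a non-empty set of tiles $T_{a,b}\subseteq[\nu]^2$. Decide whether one tile can be chosen in each cell so that the tiles of cells $(a,b)$ and $(a+1,b)$ always agree in the first coordinate, and those of $(a,b)$ and $(a,b+1)$ always agree in the second.
\end{fact}
Equality is transitive, so the problem is unchanged if cell indices are read modulo $\ell$.

\section{\textsc{RoundAssign}}\label{app:round}

\roundlemma*
\begin{proof}[Proof of Lemma~\ref{lem:round}]
For each center $i$ we will choose a set of colors $A_i\subseteq\Colors$. Given these sets, build a network with a unit supply at each point, a sink, and nodes $(i,h)$, $(i,*)$, and $i$ for each center $i$ and color $h$. Its arcs are as follows.
\begin{enumerate}
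\item A point $j$ of color $h$ has an arc to $(i,h)$ if $x_{ij}>0$.
\item Node $(i,h)$ has an arc to $(i,*)$ if $h\in A_i$, and to $i$ otherwise.
\item Node $(i,*)$ has an arc to $i$, and $i$ has an arc to the sink.
\end{enumerate}
The solution $x$ defines a flow in this network. Bound each arc below and above by the floor and the ceiling of its flow. The bounds are integers, so an integral feasible flow can be found in polynomial time. It gives an assignment of cost at most $D$.

Fix a center and drop the index $i$. Let $Y_h$ be the number of points of color $h$ that it receives, and put $Y=\sum_hY_h$, $Y_A=\sum_{h\in A}Y_h$, and $X_A=\sum_{h\in A}X_h$. Each of $Y_h,Y_A,Y$ is the floor or the ceiling of $X_h,X_A,X$, respectively. In particular $Y\ge1$, so the center is active. Define
\[
p_h=X_h/X\in[\beta_h,\alpha_h],\qquad e_h=Y_h-p_hY,\qquad L=\floor X,\qquad f=X-L .
\]
The violation at this center is at most $\max_h|e_h|$. If $f=0$, then $Y=X$ and $|e_h|=|Y_h-X_h|<1$. If $m=2$, then $e_1=-e_2=p_2(Y_1-X_1)-p_1(Y_2-X_2)$, which has absolute value less than $1$. In these two cases any choice of $A$ works.

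Now let $f>0$. Note that $0<p_h<1$ for all $h$. Define
\[
U=\{h:\floor{X_h}\ge p_hL\},\qquad W=\{h:\ceil{X_h}\le p_h(L+1)\},
\]
where both sets range only over colors for which $X_h$ is not an integer. They are disjoint, since a common element would satisfy $p_h\ge\ceil{X_h}-\floor{X_h}=1$.

\begin{claim}\label{cl:errors}
If $e_h\ge1$, then $Y=L$, $Y_h=\floor{X_h}+1$, $h\in U$, and $e_h<1+p_hf$. If $e_h\le-1$, then $Y=L+1$, $Y_h=\ceil{X_h}-1$, $h\in W$, and $e_h>-1-p_h(1-f)$.
\end{claim}
\begin{proof}
We have $e_h=(Y_h-X_h)+p_h(X-Y)$, and both terms have absolute value less than $1$. If $e_h\ge1$, both terms are positive. Then $X_h$ is not an integer, $Y_h=\floor{X_h}+1$, and $Y=L$. The inequality $e_h\ge1$ now reads $\floor{X_h}\ge p_hL$, and the second term equals $p_hf$. If $e_h\le-1$, both terms are negative. Then $X_h$ is not an integer, $Y_h=\ceil{X_h}-1$, and $Y=L+1$. The inequality reads $\ceil{X_h}\le p_h(L+1)$, and the second term equals $-p_h(1-f)$.
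\end{proof}

Let $a=\sum_{h\in U}p_h$ and $b=\sum_{h\in W}p_h$. Since $a+b\le1$, we have $ab\,f(1-f)\le1/16$. Hence $b(1-f)\le1/4$ or $af\le1/4$.

If $b(1-f)\le1/4$, choose $A=\Colors\setminus U$. For $h\in U$ we have $X_h=p_hL+p_hf\le\floor{X_h}+p_hf$. Therefore
\[
X_A\ge L+f-\sum_{h\in U}\floor{X_h}-af\ge L-\sum_{h\in U}\floor{X_h}.
\]
The right side is an integer, so it is also a lower bound on $Y_A$. If $Y=L$, it follows that $\sum_{h\in U}Y_h\le\sum_{h\in U}\floor{X_h}$, so no color of $U$ is rounded up. Claim~\ref{cl:errors} gives $-5/4<e_h<1$ for all $h$.

Otherwise $af\le1/4$, and we choose $A=\Colors\setminus W$. For $h\in W$ we have $X_h\ge\ceil{X_h}-p_h(1-f)$. Therefore
\[
X_A\le L+f-\sum_{h\in W}\ceil{X_h}+b(1-f)\le L+1-\sum_{h\in W}\ceil{X_h},
\]
and the last expression also bounds $Y_A$. If $Y=L+1$, no color of $W$ is rounded down. Claim~\ref{cl:errors} gives $-1<e_h<5/4$ for all $h$.

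The choice of $A$ depends only on $x$, so it can be made for all centers before the flow is computed.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\branchlemma*
\begin{proof}[Proof of Lemma~\ref{lem:branch}]
A path in the recursion tree has at most $k$ acceptances and at most $mk$ rejections. The decision sequences of the leaves are prefix-free, so they extend to distinct sequences with exactly $k$ acceptances and $mk$ rejections. There are thus at most $\binom{(m+1)k}{k}\le(e(m+1))^k$ leaves, and each path takes polynomial time.

Given $O$, we follow one path and build $\pi$ along it. Call $o\in O$ \emph{unmatched} while $\pi(o)$ is undefined. When a candidate $q$ of color $h$ is presented, apply the first of these rules that is possible:
\begin{enumerate}
\item If $q$ is an unmatched point of $O$, accept it and set $\pi(q)=q$.
\item If some unmatched $o\in O\cap\Points^h$ has $d(o,q)\le2R$, accept $q$ and set $\pi(o)=q$ for one such $o$.
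\item Reject $q$.
\end{enumerate}
The required call always exists. Before an acceptance, $|S|$ is the number of matched points, which is less than $|O|\le k$. At a rejection, $X\cup\{q\}$ is $2R$-separated, so $|X|<k$ by Fact~\ref{fact:pack}.

While color $h$ is processed, an unmatched $o\in O\cap\Points^h$ is not in $S$, by rule~1. It is at distance greater than $2R$ from every point of $X$, by rule~2. So $o$ is itself a candidate, and the procedure moves to the next color only when all of $O\cap\Points^h$ is matched. Every accepted point is new and is the image of exactly one point of $O$. Hence the path ends with a set $S$ for which $\pi:O\to S$ is a bijection with the stated properties.
\end{proof}

\exactlemma*
\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Require only the at most $km$ variables $X_{ih}$ to be integers, and apply Fact~\ref{fact:milp}. If this system is infeasible, there is no integral solution. Otherwise fix the values $X_{ih}$ that were found. For each color, the remaining constraints on $x$ form a feasible transportation problem with unit supplies and integer demands. A flow computation solves it integrally.
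\end{proof}

\sharelemma*
\begin{proof}[Proof of Lemma~\ref{lem:share}]
Consider a cluster $C=\psi^{-1}(o)$. Every point of $C$ sends a fraction $1/|C|$ of itself to each point of $S\cap C$. It sends the remaining fraction $1-|S\cap C|/|C|\ge0$ to one fixed point of $S$ within distance $\gamma R$ of $o$. The distances used are at most $2R$ and $(\gamma+1)R$, respectively, and $2R\le(\gamma+1)R$. Each $s\in S$ receives a load of at least $1$ from the cluster that contains it. Its vector of color loads is a non-negative combination of the color vectors of exactly fair clusters, so it satisfies the proportion bounds.
\end{proof}

\exactthm*
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Every solution found has at most $k$ centers, all active, and satisfies both constraints exactly. There are at most $n^2$ values each of $R$ and $D$, so the running time follows from Lemmas~\ref{lem:branch} and~\ref{lem:exact}.

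Let $(O,\psi)$ be an optimal solution and consider the iteration $R=\OPT$. Take $S$ and $\pi$ from Lemma~\ref{lem:branch}. Since $\pi$ is a color-preserving bijection, $S$ satisfies \DS{}. The assignment $\phi=\pi\circ\psi$ has the same clusters as $\psi$. It therefore satisfies \GF{} exactly, and every center of $S$ is active. For every point $j$,
\[
d(j,\phi(j))\le d(j,\psi(j))+d\bigl(\psi(j),\pi(\psi(j))\bigr)\le3R .
\]
Hence \textsc{ExactAssign}$(S)$ returns a solution of cost at most $3\,\OPT$.
\end{proof}

In the remaining algorithms we also try every pairwise distance as $R$, discard the trials in which a step cannot be carried out, and return the cheapest solution found that satisfies \DS{}. It suffices to analyze the correct value of $R$.

\fastthm*
\begin{proof}[Proof of Theorem~\ref{thm:fast}]
For (1), replace \textsc{ExactAssign} by \textsc{RoundAssign} in Algorithm~\ref{alg:main}. The previous proof shows that $\mathrm{LP}(S,3\,\OPT)$ is feasible for some listed set $S$ that satisfies \DS{}. Lemma~\ref{lem:round} gives the guarantee.

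For (2), if $\kappa>k/4$, then $k<16\kappa^2/k$ and we use (1). Assume $\kappa\le k/4$. Let $(O,\psi)$ be optimal and $R=\OPT$. Compute a maximal $2R$-separated set $P$ of $R$-viable points. Then $|P|\le k$ by Fact~\ref{fact:pack}. Every point of $O$ is viable, so it is within distance $2R$ of $P$. By Lemmas~\ref{lem:round} and~\ref{lem:share}, it suffices to find a set $S$ of at most $k$ points that meets the lower quotas and has every point of $O$ within distance $2R$.

If $|P|\le k-\kappa$, add at most $\kappa$ points to $P$ to meet the quotas. Otherwise choose a uniformly random $\kappa$-subset $T\subseteq P$, and label $k_h^l$ of its points with $h$ for each color $h$. Obtain $S$ from $P$ by replacing each $p\in T$ with a point within distance $R$ of $p$ whose color is the label of $p$. The balls of radius $R$ around the points of $P$ are disjoint, so $|S|=|P|$ and the quotas are met.

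By Fact~\ref{fact:pack}, the centers $\psi(p)$ for $p\in P$ are distinct. Each of them is within distance $2R$ of $S$, whatever $T$ is. At most $k-|P|<\kappa$ other centers remain in $O$. For each of these, mark one point of $P$ within distance $2R$. The set $S$ is as required whenever $T$ contains no marked point. Since $|P|-\kappa>k/2$, this has probability at least
\[
(1-2\kappa/k)^{\kappa}\ge2^{-4\kappa^2/k},
\]
where we used $1-z\ge4^{-z}$ for $0\le z\le1/2$. Thus $O(2^{4\kappa^2/k})$ independent trials suffice.
\end{proof}

\polythm*
\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $(O,\psi)$ be an exact \GF{} solution of cost $R=\OPTGF$, and compute a maximal $2R$-separated set $P$ of $R$-viable points. As above, $|P|\le k$ and every point of $O$ is within distance $2R$ of $P$. Take $g$ as in~\eqref{eq:g}, and label the points of $P$ with colors, using color $h$ at most $g_h$ times. For each $p\in P$, select a point within distance $R$ whose color is the label of $p$. Add arbitrary points until exactly $g_h$ points of each color $h$ are selected. The resulting set $S$ has $k$ points and satisfies \DS{}, and every point of $O$ is within distance $3R$ of it. By Lemma~\ref{lem:share} with $\gamma=3$ and Lemma~\ref{lem:round}, \textsc{RoundAssign}$(S)$ returns the required solution.
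\end{proof}

\postprop*
\begin{proof}[Proof of Proposition~\ref{prop:post}]
The given solution has at most $k$ clusters, and each contains every color. We can therefore select a set $S$ that has $g_h$ points of each color $h$ and meets every cluster. For each cluster $C$, choose positive integers $z_s$ for $s\in S\cap C$ with sum $|C|$, and set $x_{sj}=z_s/|C|$ for $j\in C$. This is a solution of $\mathrm{LP}(S,2\bar R)$ with integer loads, so Lemma~\ref{lem:round} gives violation less than $1$.

For the lower bound, take one point of each color, $k=m$, $\alpha_h=\beta_h=1/m$, and $k_h^l=k_h^u=1$. A single cluster satisfies \GF{} exactly. Under \DS{} all clusters are singletons, and the violation is $1-1/m$.
\end{proof}

\euclidthm*
\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $(O,\psi)$ be optimal and $R=\OPT$. Compute a maximal $\sqrt3R$-separated set $P\subseteq\Points$. Vectors $v_1,v_2,v_3$ of norm at most $R$ satisfy
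\[
\sum_{i<j}\|v_i-v_j\|^2=3\sum_i\|v_i\|^2-\Bigl\|\sum_iv_i\Bigr\|^2\le9R^2 ,
\]
so every ball of radius $R$ contains at most two points of $P$.

A \emph{labeled partition} divides $P$ into parts of size one or two and labels each part with a color. A part may have label $h$ only if it has a \emph{witness}, that is, a point of color $h$ within distance $R$ of all its points. The \emph{type} of the partition is the vector $t$ in which $t_h$ counts the parts with label $h$. Call $t$ \emph{admissible} if $t_h\le\min\{k_h^u,n_h\}$ for all $h$ and $\sum_h\max\{t_h,k_h^l\}\le k$. Grouping the points of $P$ by their centers under $\psi$, with those centers as witnesses, gives a labeled partition of admissible type.

To find such a partition, build a multigraph on $P$ and a disjoint copy $P'=\{p':p\in P\}$. For each pair $\{p,\tilde p\}$ with a witness of color $h$, add an edge $p\tilde p$ of weight $(n+1)^{h-1}$. For each singleton $\{p\}$ with a witness of color $h$, add an edge $pp'$ of that weight. Join all pairs in $P'$ by edges of weight $0$. A perfect matching induces a labeled partition. Conversely, every labeled partition extends to a perfect matching, because it leaves an even number of vertices of $P'$ unmatched. The weight of the matching is $\sum_ht_h(n+1)^{h-1}$, and this determines $t$ since all $t_h\le n$. For constant $m$, the weights and the number of admissible types are polynomial. Applying Fact~\ref{fact:matching} to every admissible type finds a labeled partition of some admissible type $t$ with probability at least $2/3$.

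Select a witness for each part. This selects at most $t_h$ points of color $h$. Add points until there are exactly $\max\{t_h,k_h^l\}\le n_h$ of each color $h$. The resulting set $S$ has at most $k$ points and satisfies \DS{}. Every point is within distance $\sqrt3R$ of $P$, and hence within $(1+\sqrt3)R$ of $S$. Lemma~\ref{lem:share} with $\gamma=1+\sqrt3$ and Lemma~\ref{lem:round} complete the proof.
\end{proof}

\hardthm*
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from Grid Tiling (Fact~\ref{fact:grid}), with cell indices modulo $\ell$. We may assume that $\ell\ge3$ and that some cell has at least two tiles, as the other instances can be solved in polynomial time. Agreement between tiles is tested with complementary halves of a set, a device familiar from set cover reductions~\cite{LY}.

Choose $q=2^r$ with $\nu<q\le2\nu$, and identify $[\nu]$ with distinct non-zero vectors of $\mathbb F_2^r$. For $c\in\{0,1\}$ let $H_v^c=\{z\in\mathbb F_2^r:\langle v,z\rangle=c\}$, a set of size $q/2$. Two distinct non-zero vectors over $\mathbb F_2$ are linearly independent, so
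\begin{equation}\label{eq:overlap}
|H_v^c\cap H_w^{c'}|=q/4\qquad\text{for } v\ne w \text{ and all } c,c' .
\end{equation}

\emph{Points.} Take $17$ disjoint copies of the following gadget. Each cell $(a,b)$ has two \emph{blocks} $B^1_{a,b}$ and $B^2_{a,b}$ of blue points, each indexed by $\mathbb F_2^r$. Each tile $(v,w)\in T_{a,b}$ has a red point $u$. Its set $N(u)$ of blue points consists of
\[
H_v^0\text{ in }B^1_{a,b},\qquad H_v^1\text{ in }B^1_{a+1,b},\qquad H_w^0\text{ in }B^2_{a,b},\qquad H_w^1\text{ in }B^2_{a,b+1}.
\]
Thus $|N(u)|=2q$. Set $k=17\ell^2+2$, and let $M$ be the total number of red points. Then $M\ge17(\ell^2+1)\ge k$. Let $L$ be the least odd integer that is at least $M+2q+1$. Add a \emph{core} of $4q$ blue points and $k(L-2q)-M$ green points. In total there are $kL$ points, of which $2qk$ are blue.

\emph{Metric.} Form a graph in which the core is a clique and each red point $u$ is adjacent to the whole core and to $N(u)$. The distance between two points is the minimum of $3$ and their distance in this graph. Block points have only red neighbors, and no two red points are adjacent. Hence a red point $u$ is at distance $3$ from every block point outside $N(u)$.

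\emph{Constraints.} We require exactly $k-2$ red centers, one blue center, and one green center. For blue we set $\beta_h=\alpha_h=2q/L$. For red and green we set $\beta_h=1/L$ and $\alpha_h=1$.

The construction takes polynomial time, and $k$ depends only on $\ell$. The instance is always feasible. Give each of $k$ clusters $2q$ blue points, distribute the red points with at least one per cluster, and fill each cluster up to size $L$ with green points. Every cluster gets a green point because $L>M+2q$. Any centers that meet the quotas can serve these clusters, one each, so $1\le\OPT\le3$.

\begin{claim}
If the Grid Tiling instance has a solution, then $\OPT=1$.
\end{claim}
\begin{proof}
In every copy, open the $\ell^2$ red points of the solution. Each block meets exactly two of their sets, in halves of the form $H_v^0$ and $H_v^1$. So these sets partition the block points. Each red center $u$ takes itself, $N(u)$, and $L-2q-1$ green points. Open one blue and one green center in the core. Each of them takes $2q$ blue core points. They share the remaining red points, at least one each, and are filled up to size $L$ with the remaining green points. Both constraints hold exactly, and all assignment distances are at most $1$.
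\end{proof}

For a set $Q$ of red points, define $\mathrm{loss}(Q)=2q|Q|-\bigl|\bigcup_{u\in Q}N(u)\bigr|\ge0$.

\begin{claim}\label{cl:loss}
If the Grid Tiling instance has no solution, then every set $Q$ of $17\ell^2$ red points has $\mathrm{loss}(Q)>4q$.
\end{claim}
\begin{proof}
The loss is additive over the copies. Suppose that $Q$ has $\ell^2+x$ points in some copy. We show that the loss in this copy is at least $(x+1)q/4$. This is trivial for $x<0$.

The sets of two tiles of the same cell share at least $q/4$ points in each of their four blocks, by~\eqref{eq:overlap}, and so at least $q$ points in total. If $x\ge1$, list the chosen tiles in any order. At least $x$ of them come after another tile of the same cell, so the loss is at least $xq\ge(x+1)q/4$.

If $x=0$, then either two tiles share a cell and the loss is at least $q$, or there is exactly one tile per cell. In the latter case some two neighboring tiles disagree in the coordinate on which they should agree. By~\eqref{eq:overlap}, their sets share $q/4$ points in their common block.

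The values $x$ sum to $0$ over the $17$ copies. The total loss is therefore at least $17q/4>4q$.
\end{proof}

Finally, suppose that some solution of cost less than $3$ satisfies both constraints exactly. A cluster of size $s$ has exactly $2qs/L$ blue points. Since $2q$ is a power of two and $L$ is odd, $L$ divides $s$. There are $k$ non-empty clusters and $kL$ points, so every cluster has size $L$ and contains exactly $2q$ blue points. Let $Q$ be the set of the $17\ell^2$ red centers. Each of the $2q|Q|$ blue points assigned to $Q$ lies in $\bigcup_{u\in Q}N(u)$ or among the $4q$ blue core points. Hence $\mathrm{loss}(Q)\le4q$, and by Claim~\ref{cl:loss} the Grid Tiling instance has a solution. Thus $\OPT=3$ whenever it has none.
\end{proof}

\end{document}
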